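# Exact Jump Orders and Asymptotically Optimal Detection Delays for Link Failures in Integrator Networks with Rough Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahimian and Preciado showed that a link failure in a linear network with smooth inputs makes an output derivative jump, at an order given by a graph distance. We remove the smoothness requirement on any prescribed set of input channels, and determine the least order $\kappa$ at which a jump survives, together with the surviving jump $\mathbf J$. For a single directed link and generic weights, $\kappa$ and $|\mathbf J|$ are given by shortest families of vertex-disjoint paths. These two quantities fix the optimal detection delay. For a fixed network with fractional Gaussian input noise, a uniformly random failure time, a generic initial state, and white sensor noise of level $\varepsilon\to0$, the optimal delay is asymptotic in probability to
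$$\Big(2\,\kappa!\,\varepsilon\sqrt{\log(1/\varepsilon)}\,/\,|\mathbf J|\Big)^{2/(2\kappa+1)}.$$
If no jump survives, no detector has vanishing delay. When the input noise is white and a failure-free calibration interval is available, the optimum is attained, constant included, without knowledge of the graph, the weights, or the entry points of the noise.

## I. Introduction

Failure detection and isolation (FDI) asks whether, when and where a network has been damaged, given the responses of a few nodes. Theorem 1 of Rahimian and Preciado [1] relates a link failure in an integrator network to a jump in an output derivative, whose size is a weighted count of shortest paths. The same authors treat consensus dynamics in [2] and identical linear agents in [3]. The theorems of [1], [3] require noiseless sensors and inputs with at least $\operatorname{diam}(\mathcal G)+1$ derivatives.

Later work characterizes when two topologies produce different noiseless outputs. Battistelli and Tesi [4] describe the indiscernible states. Zhang et al. [5] give graph conditions for generic detectability and isolability of sets of links. Fattore and Valcher [6] study discernibility modulo synchronization. These results do not say what remains of the jump under a nondifferentiable input, or how soon a failure can be detected in noise.

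This paper answers both questions. Theorems 1 and 2 determine the surviving jump, and they contain Theorem 1 of [1] as the case of one sensor and no rough input. Theorems 3 and 4 are the main results. They show that, under fractional Gaussian input noise and vanishing sensor noise, this jump determines the best delay among all detectors, including the leading constant. We know of no earlier determination of this delay.

Several of the tools are classical.

- Combining derivatives to cancel an unknown input underlies Silverman's structure algorithm [7] and parity relations [8]. Evaluating such relations with integral kernels is the modulating function method [9].
- Exact masking of one input by another is disturbance decoupling [10]. The connection between orders at infinity and disjoint paths is due to van der Woude [11] and Commault, Dion and Perez [12].
- The exponent $2/(2\kappa+1)$ is familiar from locating a derivative jump of given order in a scalar signal [13].
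- Our lower bound follows Lai's change-of-measure method [14], and our thresholds follow the multiscale calibration of [15].

Section II fixes the notation. Section III gives the jump theorem and its graph form. Section IV treats detection and isolation with noisy sensors. Section V contains examples, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with nodes $\nu_1,\dots,\nu_n$. An *in-weighting* is a matrix $A$ with $a_{pq}=0$ whenever $(\nu_q,\nu_p)\notin\mathcal E$. Self-loops are allowed. We write $\mathbf e_i$ for the standard basis vectors, $|\cdot|$ for the Euclidean norm, and $\operatorname{Im}$ for the column space.

Fix a sensor set $\mathcal S\subseteq\mathcal V$. A *$j$-linking* from $\mathcal X\subseteq\mathcal V$ is a family of $j$ vertex-disjoint simple paths from $\mathcal X$ to $\mathcal S$. A single node counts as a path. The weight of a linking is the product of its edge weights. Its sign is that of the permutation matching its start nodes to its end nodes, both listed in increasing order.

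Let $L_j(\mathcal X)$ be the least number of nodes in a $j$-linking from $\mathcal X$, or $\infty$ if there is none. Put
$$\mu_j(\mathcal X)=\sum_{\substack{\mathcal X'\subseteq\mathcal X,\ \mathcal S'\subseteq\mathcal S\\|\mathcal X'|=|\mathcal S'|=j}}\Big(\sum_{\mathcal L}\operatorname{sign}(\mathcal L)\operatorname{weight}(\mathcal L)\Big)^2,$$
where $\mathcal L$ ranges over the $j$-linkings from $\mathcal X'$ onto $\mathcal S'$ that have $L_j(\mathcal X)$ nodes. By convention, $L_0=0$ and $\mu_0=1$.

For an output matrix $C$, define the formal power series
$$G(\zeta)=\sum_{k\ge1}\zeta^kCA^{k-1}.$$
Here $O(\zeta^k)$ denotes a series with no term of degree below $k$. For a matrix $F$ with $n$ rows, define the subspace
$$\mathcal N_k(F)=\{\mathbf m:\ GF\mathbf a=\zeta^k\mathbf m+O(\zeta^{k+1})\text{ for some power series }\mathbf a\}.$$
It consists of the jumps that an input through $F$ can create in the $k$-th output derivative while leaving the lower derivatives continuous. It depends on $F$ only through $\operatorname{Im}F$.

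## III. Failures in Networks with Rough Inputs

The network runs on $[-1,2]$. At a time $t_f\in[0,1]$ an arbitrary set of links fails, and $A$ changes to $\bar A$. Write $D=\bar A-A$ and $\mathbf f(t)=\mathbf x(t)1_{\{t\ge t_f\}}$. The dynamics are
$$\mathbf x(t)=\mathbf x_0+\int_{-1}^t(A\mathbf x+B\mathbf w+D\mathbf f)\,ds+FW(t),\qquad \mathbf y=C\mathbf x.\tag{1}$$
The faultless network has $\mathbf f=0$.

The input $\mathbf w$ is smooth. The function $W$ is only continuous, with $W(-1)=0$. Thus the *rough input* $\dot W$ may be any integrable function, or white or fractional noise. The model of [1] has $F=0$. Except where the graph is mentioned, the matrices are arbitrary, so networks of nonidentical linear agents are included.

**Definition 1.** The *order* of the failure is
$$\kappa=\min\{k\ge1:\ \mathcal N_k([F\ D])\ne\mathcal N_k(F)\},$$
with $\kappa=\infty$ if there is no such $k$.

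**Lemma 1.** *For $k\ge0$, we have $k<\kappa$ if and only if $GD=GFU+O(\zeta^{k+1})$ for some polynomial matrix $U(\zeta)$. Moreover:*

*(a) If $\kappa<\infty$, then $\kappa\le n$. There is a unique matrix $K$ with columns orthogonal to $\mathcal N_\kappa(F)$ such that*
$$GD=GFU+\zeta^\kappa K+O(\zeta^{\kappa+1})\tag{2}$$
*for some polynomial matrix $U$. This $K$ is nonzero.*

*(b) If $\kappa=\infty$, there are a subspace $\mathcal K\subseteq\ker C$ and a matrix $\Xi$ with $(I-F\Xi)(A\mathcal K+\operatorname{Im}D)\subseteq\mathcal K$.*

When $\kappa<\infty$, the *surviving jump* is $\mathbf J=K\mathbf x(t_f)$.

Individual output derivatives may now exist only as distributions. A *test of order $k$* is a combination $r=\sum_{j=1}^k\lambda_j^T\mathbf y^{(j)}$ with constant vectors $\lambda_j$. It is *admissible* if, in the faultless network, $r$ is a continuous function for every continuous $W$.

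**Theorem 1.** *Let $k\ge1$ and $\mathbf w\in C^{k-1}$.*

*(i) A vector $\lambda_k$ is the last coefficient of some admissible test of order $k$ if and only if $\lambda_k\perp\mathcal N_k(F)$.*

*(ii) Let $r$ be admissible of order $k\le\kappa$. For every continuous $W$, in the failing network, $r$ is a function that is continuous away from $t_f$, and*
$$r(t_f^+)-r(t_f^-)=\begin{cases}0,&k<\kappa,\\ \lambda_\kappa^T\mathbf J,&k=\kappa.\end{cases}$$

So the largest jump among admissible tests of order $\kappa$ with $|\lambda_\kappa|=1$ is $|\mathbf J|$.

To recover Theorem 1 of [1], take $F=0$ and $C=\mathbf e_p^T$, and let the link $(\nu_j,\nu_i)$ fail. Only row $i$ changes, so $D=\mathbf e_i\mathbf d^T$ with $d_q=\bar a_{iq}-a_{iq}$. Every test is admissible, and $\kappa-1$ is the first exponent $l$ with $[A^l]_{pi}\neq0$. Hence $\kappa\ge\operatorname{dist}(\nu_i,\nu_p)+1\ge\operatorname{dist}(\nu_j,\nu_p)$. For all $k\le\kappa$, the jump of $x_p^{(k)}$ is $[A^{k-1}]_{pi}\,\mathbf d^T\mathbf x(t_f)$, which is the formula of [1].

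### A. From Distances to Linkings

In this subsection, $C$ selects the nodes of $\mathcal S$, and the columns of $F$ are the basis vectors of a set $\mathcal R$ of nodes. We also suppose that $\operatorname{Im}D$ is spanned by the basis vectors of a set $\mathcal D$ of nodes. For a single directed link, $\mathcal D$ consists of its head.

**Assumption 1.** For $\mathcal X=\mathcal R$ and $\mathcal X=\mathcal R\cup\mathcal D$, we have $\mu_j(\mathcal X)>0$ whenever $L_j(\mathcal X)<\infty$.

A linking with given start and end sets is determined by its unoriented edges, so distinct linkings contribute distinct monomials. Assumption 1 therefore holds for almost all weights, and for almost all symmetric weights, whatever the diagonal of $A$.

**Theorem 2.** *Let Assumption 1 hold. If $L_j(\mathcal R\cup\mathcal D)=L_j(\mathcal R)$ for all $j$, then $\kappa=\infty$. Otherwise, let $j$ be the first index at which they differ. Then*
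$$\kappa=L_j(\mathcal R\cup\mathcal D)-L_{j-1}(\mathcal R).$$
*If, in addition, $D=\mathbf e_i\mathbf d^T$, then*
$$|\mathbf J|=\sqrt{\frac{\mu_j(\mathcal R\cup\{\nu_i\})}{\mu_{j-1}(\mathcal R)}}\;\big|\mathbf d^T\mathbf x(t_f)\big|.$$

The numbers $L_j$ can be computed by minimum-cost flow. With one sensor only $j=1$ can occur, which gives the following.

**Corollary 1.** *Let Assumption 1 hold with $\mathcal S=\{\nu_p\}$ and $\mathcal D=\{\nu_i\}$. If $\nu_i$ is strictly closer to $\nu_p$ than every node of $\mathcal R$, then $\kappa=\operatorname{dist}(\nu_i,\nu_p)+1$. Otherwise $\kappa=\infty$.*

This also gives the exact smoothness that one sensor needs. An arbitrary $C^m$ input at $\nu_u$ is the last state of a chain of $m+1$ auxiliary integrators, the first of which is driven by $\dot W$. When the distances are finite, Corollary 1 shows that the jump survives all such inputs if and only if
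$$m\ge\operatorname{dist}(\nu_i,\nu_p)-\operatorname{dist}(\nu_u,\nu_p).$$
This threshold replaces the $\operatorname{diam}(\mathcal G)+1$ derivatives assumed in [1].

### B. Bidirectional Link Failures

If $a_{ij}$ and $a_{ji}$ both drop to zero and nothing else changes, Theorem 2 applies with $\mathcal D=\{\nu_i,\nu_j\}$. In an undirected consensus network the diagonal changes too, and $D=a_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$. This case lies outside Theorem 2, and $\kappa$ and $K$ are found from the linear equations (2). Theorem 1 and all of Section IV apply unchanged.

## IV. Detection and Isolation with Noisy Sensors

The designer now observes
$$Y(t)=\int_{-1}^t\mathbf y\,ds+\varepsilon V(t),$$
where $V$ is a standard vector Brownian motion. A *detector* is a stopping time $\tau$ of $Y$, with $\tau=\infty$ meaning no alarm. We write $\mathbb P_{t_f}$ for probabilities with the failure and $\mathbb P_\infty$ for those without it.

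Fix an integer $z\ge1$, the largest order to be monitored. By Lemma 1, the choice $z=n$ covers every failure of finite order.

**Assumption 2.** The input $\mathbf w$ is deterministic and of class $C^z$. The variables $\mathbf x_0,W,V$ are independent, and $\mathbf x_0$ has a density. Almost every path of $W$ is Hölder continuous with some positive exponent. None of these objects, and none of the matrices, depends on $\varepsilon$.

Under this assumption $\mathbf x(t_f)$ has a density. So $\mathbf J\ne0$ almost surely when $\kappa<\infty$. Put $\ell=\log(1/\varepsilon)$ and define the random delay
$$\delta_\varepsilon=\Big(\frac{2\,\kappa!\,\varepsilon\sqrt\ell}{|\mathbf J|}\Big)^{2/(2\kappa+1)}.\tag{3}$$

### A. A Lower Bound for All Detectors

**Theorem 3.** *Let Assumption 2 hold, and let the components of $W$ be independent fractional Brownian motions with a common Hurst index $H\in(0,1)$.*

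*(i) If $\kappa<\infty$, then for every $\eta\in(0,1)$,*
$$\lim_{\varepsilon\to0}\ \sup_\tau\int_0^1\mathbb P_{t_f}\big(t_f\le\tau\le t_f+(1-\eta)\delta_\varepsilon\big)\,dt_f=0.$$

*(ii) If $\kappa=\infty$, then*
$$\lim_{b\to0}\ \sup_{\varepsilon\ge0}\ \sup_\tau\int_0^1\mathbb P_{t_f}(t_f\le\tau\le t_f+b)\,dt_f=0.$$

The suprema include detectors that know the entire model, including $\mathbf w$ and the links that will fail. Part (ii) includes noiseless sensors. Some averaging over $t_f$ is necessary, because a constant $\tau$ is perfect for one failure time.

### B. Two Optimal Routines

Let $M=\lceil\ell^{1/4}\rceil$. Let $\mathcal P_{a,b}$ be the span of the Legendre polynomials on $[0,1]$ with degrees $a,\dots,b$. Let $\mathcal Q$ be the space of vector polynomials with one component in $\mathcal P_{z+1,M}$ for each output. Give $\mathcal Q$ the $L^2[0,1]$ inner product, with norm $\|\cdot\|$, and use orthonormal coordinates on it.

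The data in a window $[t-h,t]$ are summarized by the vector $Z_h(t)\in\mathcal Q$ defined by
$$\langle Z_h(t),v\rangle=\frac1{\varepsilon\sqrt h}\int_{t-h}^t v\Big(\frac{s-t+h}h\Big)^TdY(s),\qquad v\in\mathcal Q.$$
Window lengths $h$ are powers of $1/2$. The length $h$ is inspected at those multiples $t$ of $h/M$ that lie in $[0,2]$, against the threshold
$$\Theta_h=\sqrt{2\log(1/h)}+\ell^{1/4}.$$

The first routine uses $A,F,C$. For each $k\le z$, Theorem 1(i) provides matrices $\Lambda_{k1},\dots,\Lambda_{kk}$ such that $\Lambda_{kk}$ is the orthogonal projector onto $\mathcal N_k(F)^\perp$ and each component of
$$\mathbf r_k=\sum_{j=1}^k\Lambda_{kj}^T\mathbf y^{(j)}$$
is admissible. Let $\psi$ be a polynomial with values in $\mathcal N_k(F)^\perp$ and components in $\mathcal P_{2z+1,M-z}$. Write $\psi_{[j]}$ for its $j$-fold integral from $0$, and set
$$T_{k,h}\psi=\sum_{j=1}^k(-h)^{k-j}\Lambda_{kj}\psi_{[k-j]}.$$
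As $\psi$ varies, these kernels form a subspace $\mathcal Q_{k,h}$ of $\mathcal Q$.

> **Routine 1 (known network).**
> 1. For each $k\le z$, use the lengths $\varepsilon\le h\le(\varepsilon\ell)^{2/(2k+1)}$.
> 2. Raise the alarm at the first inspection at which the orthogonal projection of $Z_h(t)$ onto $\mathcal Q_{k,h}$ has norm above $\Theta_h$.

The second routine uses only $Y$, $\varepsilon$ and $z$.

> **Routine 2 (unknown network).**
> 1. Use the lengths $\varepsilon\le h\le\varepsilon^{1/(z+1)}$.
> 2. From the failure-free interval $[-1,0]$, compute $\hat\Sigma_h=h\sum_{q=0}^{1/h-1}Z_h(-qh)Z_h(-qh)^T$. Discard $h$ if this matrix is singular.
> 3. Raise the alarm at the first inspection at which $\|\hat\Sigma_h^{-1/2}Z_h(t)\|>\Theta_h$.

**Theorem 4.** *Let Assumption 2 hold. Suppose either that $\tau$ is the alarm time of Routine 1, or that $\tau$ is the alarm time of Routine 2 and $W$ is a standard Brownian motion. Then $\mathbb P_\infty(\tau<\infty)\to0$ as $\varepsilon\to0$. Moreover, for every failure with $\kappa\le z$, every $t_f\in[0,1]$ and every $\eta>0$,*
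$$\mathbb P_{t_f}\big(t_f\le\tau\le t_f+(1+\eta)\delta_\varepsilon\big)\to1.$$

When both theorems apply and $t_f$ is independent and uniform, $(\tau-t_f)/\delta_\varepsilon\to1$ in probability, and no detector has a smaller constant. Formula (3) involves the intensity and the Hurst index of the input noise only through the state $\mathbf x(t_f)$. Routine 1 achieves it for every Hölder continuous $W$. Under white input noise, Routine 2 shows that knowing the network gives no first-order advantage.

### C. Isolation

Isolation requires ruling out rival explanations. A *rival failure through $D'$* replaces $D\mathbf f$ in (1) by $D'\mathbf f'$, where $\mathbf f'$ has bounded paths and vanishes before $t_f$. For instance, $D'=\mathbf e_{i'}$ covers all failures of links into $\nu_{i'}$, whatever the new weights. Define $\kappa'$ and $\delta'_\varepsilon$ for the failure $D$ as before, with $[F\ D']$ in place of $F$.

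**Proposition 1.** *Let Assumption 2 hold.*

*(i) Suppose $\kappa'\le z$, and design Routine 1 for $[F\ D']$. Under any fixed rival failure, it raises no alarm with probability tending to one. Under the failure $D$, for each $\eta>0$, its alarm lies in $[t_f,t_f+(1+\eta)\delta'_\varepsilon]$ with probability tending to one.*

*(ii) Let $W$ be as in Theorem 3. Let $b_\varepsilon=o(\varepsilon^{2/(2\kappa'+1)})$, read as $o(1)$ if $\kappa'=\infty$. There is a rival failure whose record $Y$ on $[-1,t_f+b_\varepsilon]$ has total variation distance $o(1)$ from that of the failure $D$. Its signal $\mathbf f'$ is produced from the state by a causal linear filter.*

For $\kappa'\le z$, this determines the time needed to exclude the rival class up to a factor of order $\ell^{1/(2\kappa'+1)}$. The lower bound allows dynamic rivals. We do not claim it for rivals restricted to constant weights.

## V. Examples

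### A. Detection without Decoupling

Take the path $\nu_1\to\nu_2\to\nu_3$, with white noise at $\nu_1$ and a sensor at $\nu_3$. No nonzero rational filter of the single output removes the noise. Nevertheless, the failure of $(\nu_1,\nu_2)$ has $\kappa=2$, and its optimal delay is $(4\varepsilon\sqrt\ell/|\mathbf J|)^{2/5}$.

### B. A Reduced Jump

Let a node $\nu_u$ with rough input and a failing head $\nu_i$ both feed two sensors $\nu_p,\nu_q$, the four nodes being distinct. For generic weights, Theorem 2 gives $\kappa=4-2=2$ and
$$|\mathbf J|=\frac{|a_{pu}a_{qi}-a_{qu}a_{pi}|}{\sqrt{a_{pu}^2+a_{qu}^2}}\,|\mathbf d^T\mathbf x(t_f)|.$$
The jump appears in $a_{pu}\ddot x_q-a_{qu}\ddot x_p$. For either sensor alone, $\kappa=\infty$. So with rough inputs, sensor placement is no longer the node-by-node covering problem of [1].

### C. Large Order at Diameter Two

For $n\ge4$, take the path $\nu_1\to\dots\to\nu_{n-1}$ and a hub $\nu_n$ joined in both directions to every other node. Use unit-weight consensus dynamics and $\mathcal S=\{\nu_{n-1},\nu_n\}$. Let $(\nu_n,\nu_1)$ fail.

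With smooth inputs, $\kappa=2$. With a rough input at the hub, $L_1(\mathcal R)=1$, and the only $2$-linking from $\{\nu_1,\nu_n\}$ uses all $n$ nodes. Hence $\kappa=n-1$ and $|\mathbf J|=|x_1(t_f)-x_n(t_f)|$. One noisy node changes the delay exponent from $2/5$ to $2/(2n-1)$, although that node is itself measured and the diameter is two.

## VI. Conclusions

Under rough inputs, the shortest paths of the jump theorem in [1] are replaced by shortest linkings. The order and size of the surviving jump determine the optimal detection delay under fractional Gaussian input noise. Under white input noise, that delay can be attained without a model of the network. These statements are asymptotic as $\varepsilon\to0$ for a fixed linear network. Bounds uniform in the network size, nonlinear couplings, and the sharp constant for isolation are not treated here.

## Appendix: Proofs of the Main Results

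### A. Lemma 1

Let $(\mathrm P_k)$ be the statement that $GD=GFU+O(\zeta^{k+1})$ for some power series $U$. Since $G=O(\zeta)$, $U$ may be truncated to a polynomial, and $(\mathrm P_0)$ holds.

If $(\mathrm P_k)$ holds, every series $GF\mathbf a+GD\mathbf a'$ agrees with $GF(\mathbf a+U\mathbf a')$ through degree $k$. Hence $k<\kappa$.

Now suppose that $(\mathrm P_{k-1})$ holds. The columns of the coefficient of $\zeta^k$ in $GD-GFU$ lie in $\mathcal N_k([F\ D])$. By changing $U$, we can subtract their orthogonal projections onto $\mathcal N_k(F)$ without affecting lower degrees. If $k<\kappa$, nothing remains, so $(\mathrm P_k)$ holds. Induction proves the first assertion.

If $k=\kappa$, the same step gives (2), and $K\ne0$ because $(\mathrm P_\kappa)$ fails. The difference of two choices of $K$ has columns in both $\mathcal N_\kappa(F)$ and its orthogonal complement. So $K$ is unique.

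Let $\mathcal X_k$ be the space of vectors $\xi$ such that $G\xi=GF\mathbf a+O(\zeta^{k+1})$ for some $\mathbf a$. Then $(\mathrm P_k)$ means $\operatorname{Im}D\subseteq\mathcal X_k$. Writing $\mathbf a=\mathbf a_0+\zeta\mathbf a'$, we have
$$G\xi-GF\mathbf a=\zeta C(\xi-F\mathbf a_0)+\zeta\big(GA(\xi-F\mathbf a_0)-GF\mathbf a'\big).$$
The last term is $O(\zeta^2)$. Therefore
$$\mathcal X_0=\mathbb R^n,\qquad \mathcal X_k=\operatorname{Im}F+\{\xi\in\ker C:\ A\xi\in\mathcal X_{k-1}\}.$$
This decreasing sequence is constant after its first repetition, hence from $k=n$ on. So a finite $\kappa$ is at most $n$.

If $\kappa=\infty$, put $\mathcal K=\{\xi\in\ker C:A\xi\in\mathcal X_n\}$. Then $A\mathcal K+\operatorname{Im}D\subseteq\mathcal X_n=\operatorname{Im}F+\mathcal K$. Define $\Xi$ on a basis of $\mathcal X_n$ so that $(I-F\Xi)\mathcal X_n\subseteq\mathcal K$, and extend it linearly. ∎

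### B. Theorem 1

Put $\mathbf g=B\mathbf w+D\mathbf f+F\dot W$. Differentiating (1) in the sense of distributions gives
$$r=\sum_{j=1}^k\lambda_j^TCA^j\mathbf x+\sum_{l=0}^{k-1}\pi_l^T\mathbf g^{(l)},\qquad \pi_l^T=\sum_{j=l+1}^k\lambda_j^TCA^{j-1-l}.\tag{4}$$

If $\pi_l^TF=0$ for all $l$, the test is admissible. Otherwise, take the largest $l$ with $\pi_l^TF\ne0$, and let $W(t)=F^T\pi_l\,t_+^{l+1}$. Then $r$ jumps at $0$ in the faultless network.

Set $\lambda(\zeta)=\sum_j\lambda_j\zeta^{-j}$. The coefficient of $\zeta^{-l}$ in $\lambda^TG$ is $\pi_l^T$. So admissibility is equivalent to
$$\lambda^TGF=O(\zeta).\tag{5}$$

*(i)* Condition (5) says that $\sum_{j=1}^k\lambda_j^T\mathbf m_j=0$ for every series $\sum_j\zeta^j\mathbf m_j$ of the form $GF\mathbf a$. This forces $\lambda_k\perp\mathcal N_k(F)$.

Conversely, let $\lambda_k\perp\mathcal N_k(F)$. The functional $\mathbf a\mapsto\lambda_k^T\mathbf m_k$ vanishes on the kernel of the map $\mathbf a\mapsto(\mathbf m_1,\dots,\mathbf m_{k-1})$. It therefore factors through that map, which supplies $\lambda_1,\dots,\lambda_{k-1}$.

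*(ii)* By Lemma 1 and (5), $\lambda^TGD=O(\zeta)$ if $k<\kappa$, and $\lambda^TGD=\lambda_\kappa^TK+O(\zeta)$ if $k=\kappa$. Hence (4) reduces to
$$r=\sum_j\lambda_j^TCA^j\mathbf x+\sum_l\pi_l^TB\mathbf w^{(l)}+1_{\{k=\kappa\}}\lambda_\kappa^TK\mathbf f.\tag{6}$$
Both sums are continuous, and $\mathbf f$ jumps by $\mathbf x(t_f)$ at $t_f$. ∎

### C. Theorem 2

We use Talaska's formula [16, Theorem 2.5]. It writes a minor of the weighted path matrix $(I-\zeta A)^{-1}$ as a quotient. The numerator is the signed weight sum over pairs consisting of a linking between the chosen sources and sinks and a family of disjoint cycles avoiding it. The denominator is the signed weight sum over all families of disjoint cycles. Each cycle carries a sign $-1$, and the empty family has weight $1$.

Every edge carries a factor $\zeta$, and $G=\zeta C(I-\zeta A)^{-1}$. So each $j\times j$ minor of $G$ with columns in $\mathcal X$ is $O(\zeta^{L_j(\mathcal X)})$, and is zero if $L_j(\mathcal X)=\infty$. The squares of the coefficients of $\zeta^{L_j(\mathcal X)}$ in these minors sum to $\mu_j(\mathcal X)$. By Assumption 1, the least order of such a minor is exactly $L_j(\mathcal X)$.

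*The order.* Take the Smith form over the ring of power series,
$$GF=P\operatorname{diag}(\zeta^{n_1},\zeta^{n_2},\dots)\,Q.$$
Here $P$ and $Q$ are invertible, $n_1\le n_2\le\cdots$, and $n_l=\infty$ beyond the rank. It follows that
$$\mathcal N_k(F)=\operatorname{span}\{P(0)\mathbf e_l:n_l\le k\},\qquad n_1+\dots+n_l=L_l(\mathcal R).$$
Define $n'_l$ in the same way for $\mathcal R\cup\mathcal D$. Since $\mathcal N_k(F)\subseteq\mathcal N_k([F\ D])$ for all $k$, we have $n'_l\le n_l$.

If the two sequences coincide, so do the subspaces, and $\kappa=\infty$. Otherwise the sequences first differ at the index $j$ of the theorem. The counts $\#\{l:n_l\le k\}$ and $\#\{l:n'_l\le k\}$ then first differ at $k=n'_j$. Hence $\kappa=n'_j=L_j(\mathcal R\cup\mathcal D)-L_{j-1}(\mathcal R)$.

*The size.* Let $D=\mathbf e_i\mathbf d^T$. Lemma 1, applied to $\mathbf e_i$, gives
$$G\mathbf e_i=GF\mathbf a+\zeta^\kappa\mathbf b+O(\zeta^{\kappa+1}),\qquad \mathbf b\perp\mathcal N_\kappa(F).$$
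By uniqueness, $K=\mathbf b\mathbf d^T$.

Write $L=L_{j-1}(\mathcal R)$ and $\omega=P(0)\mathbf e_1\wedge\dots\wedge P(0)\mathbf e_{j-1}$, with $\omega=1$ if $j=1$. We have $n_l\le\kappa<n_j$ for $l<j$, so the factors of $\omega$ span $\mathcal N_\kappa(F)$. By the same inequalities and the Cauchy–Binet formula, the exterior product of any set $\mathcal X'$ of $j-1$ columns of $GF$ is
$$\zeta^Lc_{\mathcal X'}\,\omega+O(\zeta^{L+1})$$
for some scalar $c_{\mathcal X'}$. The coordinates of an exterior product are minors, so $\mu_{j-1}(\mathcal R)=|\omega|^2\sum c_{\mathcal X'}^2$.

An exterior product of $j$ series of the form $GF\mathbf a$ has order at least $L+n_j>L+\kappa$. So only column sets containing $G\mathbf e_i$ contribute at order $L+\kappa$, and their coefficients are $\pm c_{\mathcal X'}\,\omega\wedge\mathbf b$. Orthogonality gives $|\omega\wedge\mathbf b|=|\omega||\mathbf b|$. Therefore $\mu_j(\mathcal R\cup\{\nu_i\})=|\mathbf b|^2\mu_{j-1}(\mathcal R)$. ∎

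### D. Theorem 3

The plan is to write the failing record as a faultless record with shifted noises, and then to bound the cost of the shift. Fix $t_f$, write $\mathbb P=\mathbb P_{t_f}$, and let $\mathcal I$ denote integration from $t_f$. The functions $\mathbf u,\chi,\mathbf a$ below vanish before $t_f$.

*Step 1: masking.* We choose an adapted input $\mathbf u$ and let
$$\dot\chi=A\chi+D\mathbf f-F\mathbf u,\qquad\chi(t_f)=0.$$
Then $\mathbf x-\chi$ is the faultless state with the same $\mathbf x_0$, driven by $W+\mathcal I\mathbf u$.

If $\kappa<\infty$, take $\mathbf u=U(\mathcal I)\mathbf f$, with $U$ from (2). Since $\chi=\sum_{k\ge1}A^{k-1}\mathcal I^k(D\mathbf f-F\mathbf u)$, we have $C\chi=(GD-GFU)(\mathcal I)\mathbf f$. The coefficients of this series grow at most geometrically, while $|\mathcal I^k\mathbf f(t_f+b)|\le b^k\sup|\mathbf f|/k!$. Hence, almost surely,
$$C\chi(t_f+b)=\mathbf J\,b^\kappa/\kappa!+o(b^\kappa)\qquad(b\downarrow0).\tag{7}$$

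If $\kappa=\infty$, take $\mathbf u=\Xi(A\chi+D\mathbf f)$. By Lemma 1(b), $\chi$ stays in $\mathcal K$, so $C\chi=0$.

In both cases, $\mathbf u$ is Hölder continuous on $[t_f,2]$ with every exponent below $H$. Neither $\mathbf u$ nor $\chi$ depends on $\varepsilon$.

*Step 2: the shift as a Brownian drift.* The Mandelbrot–Van Ness representation [17] writes
$$W(t)=\frac{c_H}{\Gamma(H+\frac12)}\int_{-\infty}^t\Big[(t-s)^{H-\frac12}-(-1-s)^{H-\frac12}1_{\{s<-1\}}\Big]d\beta(s),$$
where $\beta$ is a two-sided Brownian motion and $c_H>0$. Adding to $\beta$ a drift $\mathbf a_1$ supported in $[t_f,2]$ adds $c_H\mathcal I^{H+1/2}\mathbf a_1$ to $W$. Fractional powers of $\mathcal I$ are Riemann–Liouville integrals. We need this shift to equal $\mathcal I\mathbf u$.

For $H\le\frac12$, take $\mathbf a_1=\mathcal I^{1/2-H}\mathbf u/c_H$, which is bounded.

For $H>\frac12$, put $\gamma=H-\frac12$. A function that is Hölder continuous with exponent above $\gamma$ equals $\mathcal I^\gamma$ of its Marchaud derivative [18, §13]. So take
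$$c_H\Gamma(1-\gamma)\,\mathbf a_1(t)=\frac{\mathbf u(t)}{(t-t_f)^\gamma}+\gamma\int_{t_f}^t\frac{\mathbf u(t)-\mathbf u(s)}{(t-s)^{1+\gamma}}\,ds.$$
This is $O((t-t_f)^{-\gamma})$, and $\gamma<\frac12$. In either case, $\mathbf a_1$ is adapted and has square-integrable paths.

Let $\mathbf a=(\mathbf a_1,C\chi/\varepsilon)$, with second component zero if $\kappa=\infty$. The failing record $Y$ is exactly the faultless record obtained by adding the drift $\mathbf a$ to $(\beta,V)$. Define the energy
$$\mathsf E(b)=\int_{t_f}^{t_f+b}|\mathbf a|^2\,ds.$$

*Step 3: change of measure.* Fix a number $E>0$. Let $\tilde{\mathbf a}$ equal $\mathbf a$ until the energy reaches $E$, and zero afterwards. Let $\tilde Y$ be the faultless record obtained with the drift $\tilde{\mathbf a}$. Then $\tilde Y=Y$ up to time $t_f+b$ whenever $\mathsf E(b)\le E$. Put
$$X=\int\tilde{\mathbf a}^Td(\beta,V)+\tfrac12\int|\tilde{\mathbf a}|^2ds,\qquad d\mathbb Q=e^{-X}d\mathbb P.$$
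The energy is bounded, so Girsanov's theorem applies. Under $\mathbb Q$, the record $\tilde Y$ has the faultless law.

The stochastic integral has mean zero and variance at most $E$. Split any event $\mathcal A$ according to whether $X\le E/2+\rho$, where $\rho>0$. Chebyshev's inequality gives
$$\mathbb P(\mathcal A)\le e^{E/2+\rho}\,\mathbb Q(\mathcal A)+E/\rho^2.$$
Also, Fubini's theorem gives $\int_0^1\mathbb P_\infty(t_f\le\tau\le t_f+b)\,dt_f\le b$ for every detector.

A stopping time that has fired on a path takes the same value on every path that agrees with it up to that moment. Apply the bound above to $\mathcal A=\{t_f\le\tau(\tilde Y)\le t_f+b\}$. For any random $\delta\ge0$ and constant $b\in(0,1)$, we obtain
$$\begin{aligned}\int_0^1\mathbb P_{t_f}(t_f\le\tau\le t_f+\delta)\,dt_f\le{}&\int_0^1\mathbb P_{t_f}\big(\delta>b\text{ or }\mathsf E(\delta)>E\big)\,dt_f\\&+b\,e^{E/2+\rho}+E/\rho^2.\end{aligned}\tag{8}$$
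The right side does not depend on $\tau$.

*Step 4: choice of parameters.* For (i), put $\ell_\kappa=4\ell/(2\kappa+1)$ and take
$$\delta=(1-\eta)\delta_\varepsilon,\qquad b=\ell e^{-\ell_\kappa/2},\qquad E=(1-\eta)\ell_\kappa,\qquad\rho=\eta\ell_\kappa/4.$$
Almost surely $\delta/b\to0$, and the contribution of $\mathbf a_1$ to $\mathsf E(\delta)$ tends to zero. By (7) and (3),
$$\mathsf E(\delta)\sim\frac{|\mathbf J|^2\delta^{2\kappa+1}}{\varepsilon^2(\kappa!)^2(2\kappa+1)}=(1-\eta)^{2\kappa+1}\ell_\kappa.$$
So the first term of (8) tends to zero by dominated convergence. The second equals $\ell e^{-\eta\ell_\kappa/4}$, and the third is $O(1/\ell)$.

For (ii), take $\delta=b$, $E=1$ and $\rho=\frac12\log(1/b)$. Here $\mathsf E(b)$ does not depend on $\varepsilon$, and it tends to zero almost surely. All three terms of (8) vanish as $b\to0$. ∎

### E. Theorem 4

Below, $c$ denotes finite constants that may depend on the path $(\mathbf x_0,W)$, but not on $\varepsilon$, $h$ or $t$.

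*Step 1: the kernels.* Let $\psi$ be as in the definition of $T_{k,h}$. It is orthogonal to all polynomials of degree at most $2z$. Integration by parts shows that, for $1\le j\le z$, the function $\psi_{[j]}$ vanishes at $0$ and $1$ and is orthogonal to polynomials of degree at most $2z-j$. In particular, $T_{k,h}\psi\in\mathcal Q$. Since $\|\psi_{[j]}\|\le\|\psi\|$,
$$\|T_{k,h}\psi\|=(1+O(h))\|\psi\|,\tag{9}$$
uniformly in $M$.

On the window $[t-h,t]$, put $\sigma=(s-t+h)/h$ and $\varphi(s)=(-h)^k\psi_{[k]}(\sigma)$. The function $\varphi$ has integral zero, and it vanishes at both ends together with its first $k-1$ derivatives. It is thus a $W^{k,1}$ limit of test functions supported in the window. Also $(-1)^j\varphi^{(j)}=(-h)^{k-j}\psi_{[k-j]}(\sigma)$. Consequently, in the faultless network, and in the failing network when $k\le\kappa$,
$$\int_{t-h}^t(T_{k,h}\psi)(\sigma)^T\mathbf y\,ds=\int_{t-h}^t\varphi^T\mathbf r_k\,ds,\qquad\int_{t-h}^t|\varphi|\,ds\le h^{k+1}\|\psi\|.\tag{10}$$

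*Step 2: a Gaussian bound.* Let $d=\dim\mathcal Q=O(\ell^{1/4})$. The norm of a standard Gaussian vector of dimension at most $d$ exceeds $\sqrt d+a$ with probability at most $e^{-a^2/2}$. For small $\varepsilon$ we have $\sqrt d\le\ell^{1/4}/4$. So that norm exceeds
$$\Theta_h-\ell^{1/4}/4\tag{11}$$
with probability at most $he^{-\sqrt\ell/8}$.

There are at most $z$ orders, $2\ell$ lengths, and $3M/h$ inspections per length. Attach one such Gaussian vector to each inspection, with any dependence between them. The probability that some vector exceeds (11) is at most $6zM\ell e^{-\sqrt\ell/8}$, which tends to zero.

*Step 3: false alarms of Routine 1.* In the faultless network, (4) and (5) show that $\mathbf r_k$ is Hölder continuous with some exponent $\gamma>0$. Use (9), (10) and $\int\varphi=0$. They bound the contribution of $\mathbf y$ to the projected vector by
$$c\,h^{k+1/2+\gamma}/\varepsilon\le c\,\ell h^\gamma,$$
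which tends to zero uniformly over the inspections. The contribution of $V$ is a standard Gaussian vector. Step 2 gives $\mathbb P_\infty(\tau<\infty)\to0$. This argument is pathwise in $(\mathbf x_0,W)$ and does not use their independence.

*Step 4: false alarms of Routine 2.* On a faultless window, write $\mathbf x=\xi+\hat{\mathbf x}$, where
$$\xi(s)=\int_{t-h}^se^{A(s-u)}F\,dW(u).$$
Then $\hat{\mathbf x}$ solves $\dot{\hat{\mathbf x}}=A\hat{\mathbf x}+B\mathbf w$, so its derivative of order $z+1$ is bounded by $c$. The kernels in $\mathcal Q$ annihilate its Taylor polynomial of degree $z$. Let $Z_h^\circ(t)$ be the contribution of $\xi$ and $V$ to $Z_h(t)$. Then
$$\|Z_h(t)-Z_h^\circ(t)\|\le c\,h^{z+3/2}/\varepsilon\le c\,\varepsilon^{1/(2z+2)}.\tag{12}$$

The vector $Z_h^\circ(t)$ is centered Gaussian. Its covariance $\Sigma_h$ does not depend on $t$, and $\Sigma_h\succeq I$ because of the sensor noise. Windows with disjoint interiors give independent vectors.

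Let $\hat\Sigma_h^\circ$ be the calibration matrix formed from $Z^\circ_h$. It averages $1/h$ independent terms, so in the Frobenius norm
$$\mathbb E\big\|\Sigma_h^{-1/2}\hat\Sigma_h^\circ\Sigma_h^{-1/2}-I\big\|_{\mathrm F}^2=d(d+1)h.$$
By Markov's inequality, all these norms are at most $1/\ell$, except with probability at most $2\ell^2d(d+1)\varepsilon^{1/(z+1)}\to0$.

By (12) and the triangle inequality, $(v^T\hat\Sigma_hv)^{1/2}$ and $(v^T\hat\Sigma^\circ_hv)^{1/2}$ differ by at most $c\,\varepsilon^{1/(2z+2)}\|v\|$. Since $\Sigma_h\succeq I$, with probability tending to one,
$$(1-2/\ell)^2\Sigma_h\preceq\hat\Sigma_h\preceq(1+2/\ell)^2\Sigma_h\quad\text{for every length }h.\tag{13}$$

Apply Step 2 to the vectors $\Sigma_h^{-1/2}Z_h^\circ(t)$. With probability tending to one, every statistic is at most
$$(1-2/\ell)^{-1}\big(\Theta_h-\ell^{1/4}/4+1\big).$$
This is below $\Theta_h$ for small $\varepsilon$, because $\Theta_h=O(\sqrt\ell)$. So $\mathbb P_\infty(\tau<\infty)\to0$.

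The failing and faultless records coincide until $t_f$. Hence $\mathbb P_{t_f}(\tau<t_f)\to0$ for both routines, and (13) also holds with probability tending to one under $\mathbb P_{t_f}$.

*Step 5: a nearly matched kernel.* Choose $\alpha\in(0,1)$ with $(1-\alpha)(1+\eta)^{\kappa+1/2}>1$. For $0<\theta<1$, put
$$g_\theta(\sigma)=\frac{(\sigma-1+\theta)_+^\kappa}{\kappa!},\qquad\text{so that}\qquad\|g_\theta\|=\frac{\theta^{\kappa+1/2}}{\kappa!\sqrt{2\kappa+1}}.$$
The support of $g_\theta$ has length $\theta$. By the Cauchy–Schwarz inequality, its projection onto polynomials of degree at most $2z$ has norm $O(\sqrt\theta)\|g_\theta\|$. Fix $\theta_0<1$ so that this norm is at most $\alpha\|g_\theta\|/2$ for $\theta\le\theta_0$.

The family $\{g_\theta:\theta_0/3\le\theta\le\theta_0\}$ is compact in $L^2$, so its Legendre expansions converge uniformly over the family. Hence there is a fixed $M_0$ such that the normalized projection $p_\theta$ of $g_\theta$ onto $\mathcal P_{2z+1,M_0}$ satisfies
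$$\langle p_\theta,g_\theta\rangle\ge(1-\alpha)\|g_\theta\|\qquad(\theta_0/3\le\theta\le\theta_0).\tag{14}$$

*Step 6: detection.* Condition on a path $(\mathbf x_0,W)$ with $\mathbf J\ne0$. Choose the dyadic $h$ with $(1+\eta)\delta_\varepsilon/h\in(\theta_0/2,\theta_0]$. Let $t$ be its last inspection time not exceeding $t_f+(1+\eta)\delta_\varepsilon$, and put $\theta=(t-t_f)/h$.

Since $M\to\infty$, we have $\theta h=(1+\eta-o(1))\delta_\varepsilon$. For small $\varepsilon$ we also have $\theta\in[\theta_0/3,\theta_0]$ and $M_0\le M-z$. Finally, $h$ is of order $(\varepsilon\sqrt\ell)^{2/(2\kappa+1)}$ with $1\le\kappa\le z$. So this length is used by Routine 2, and by Routine 1 at order $\kappa$.

Take $\psi=p_\theta\mathbf J/|\mathbf J|$ and $v=T_{\kappa,h}\psi$. By (6), the function $\mathbf r_\kappa-\mathbf J1_{\{s\ge t_f\}}$ is continuous. Its integral against $\varphi$ is $o(h^{\kappa+1})$, because $\int\varphi=0$. Integrating by parts $\kappa$ times gives
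$$\int_{t_f}^t\varphi^T\mathbf J\,ds=h^{\kappa+1}|\mathbf J|\langle p_\theta,g_\theta\rangle.$$
The sensor noise contributes to $\langle Z_h(t),v\rangle$ a conditionally centered Gaussian variable of variance $\|v\|^2=1+o(1)$. Combining these facts with (10), (14) and (3),
$$\langle Z_h(t),v\rangle\ge\Big((1-\alpha)(1+\eta)^{\kappa+1/2}-o_{\mathbb P}(1)\Big)\sqrt{\frac{4\ell}{2\kappa+1}}.\tag{15}$$
On the other hand, $\Theta_h\sim\sqrt{4\ell/(2\kappa+1)}$.

The statistic of Routine 1 is at least $\langle Z_h(t),v\rangle/\|v\|$. By (9) and (15), it exceeds $\Theta_h$ with probability tending to one.

On the event (13), the statistic of Routine 2 is at least
$$\frac{\langle Z_h(t),v\rangle}{(1+2/\ell)\sqrt{v^T\Sigma_hv}}.$$
To bound the denominator, first take any deterministic $h$ and any deterministic $\psi$ of norm one. The process $\xi$ of Step 4, extended by zero to the left, is a faultless trajectory with $\mathbf w=0$. Its test vector $\mathbf r_\kappa$ is a fixed matrix times $\xi$, and $\mathbb E|\xi(s)|^2=O(h)$ on the window. By (10),
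$$v^T\Sigma_hv\le\|v\|^2+O\big(h^{2\kappa+2}/\varepsilon^2\big).$$
This deterministic bound is uniform in $h$ and $\psi$, so it holds for our random choice too. For that choice, the last term is $O(h\ell)=o(1)$. Hence Routine 2 also exceeds its threshold at time $t$ with probability tending to one. Dominated convergence removes the conditioning. ∎

### F. Proposition 1

*(i)* A rival trajectory is a faultless trajectory for the matrix $[F\ D']$, driven by the Hölder continuous path $(W,\mathcal I\mathbf f')$. Step 3 of Appendix E applies to it. The failure $D$ is covered by Theorem 4 with the driving path $(W,0)$.

*(ii)* Perform Step 1 of Appendix D with $[F\ D']$ in place of $F$. This gives $\chi$ and a masking input $(\mathbf u,\mathbf u')$. They are produced by a finite-dimensional linear filter that starts from rest at $t_f$, is driven by $\mathbf x$, and has $\chi$ among its states. Substituting $\mathbf x=\tilde{\mathbf x}+\chi$ turns it into a causal linear filter driven by $\tilde{\mathbf x}$.

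Define the rival by applying this filter to the rival's own state and setting $\mathbf f'=\mathbf u'$. Then $\mathbf x-\chi$ is the rival's state when it is driven by $W+\mathcal I\mathbf u$. Steps 2 and 3 of Appendix D now apply with the rival law in place of the faultless law.

By (7) with $\kappa'$, or by $C\chi=0$ if $\kappa'=\infty$, we have $\mathsf E(b_\varepsilon)\to0$ almost surely. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $\mathbb EX\le E/2$. By Pinsker's inequality, the total variation distance between the two records is at most
$$\mathbb P\big(\mathsf E(b_\varepsilon)>E\big)+\sqrt E/2.$$
Let $\varepsilon\to0$, and then let $E\to0$. ∎

## References

[1] M. A. Rahimian and V. M. Preciado, "Failure detection and isolation in integrator networks," arXiv:1409.5401, 2014.

[2] M. A. Rahimian and V. M. Preciado, "Detection and isolation of link failures under the agreement protocol," *IEEE Conference on Decision and Control*, 2013.

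[3] M. A. Rahimian and V. M. Preciado, "Detection and isolation of failures in directed networks of LTI systems," arXiv:1408.3164, 2014.

[4] G. Battistelli and P. Tesi, "Detecting topology variations in dynamical networks," arXiv:1504.04122, 2015.

[5] Y. Zhang, Y. Xia, J. Zhang, and J. Shang, "Generic detectability and isolability of topology failures in networked linear systems," arXiv:2005.04687, 2020.

[6] G. Fattore and M. E. Valcher, "On the discernibility of topology changes in networked LTI systems," arXiv:2610.33304, 2026.

[7] L. M. Silverman, "Inversion of multivariable linear systems," *IEEE Trans. Automatic Control*, vol. 14, 1969.

[8] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Automatic Control*, vol. 29, 1984.

[9] L. Enciso, M. Noack, J. Reger, and G. Pérez-Zuñiga, "Modulating function based fault diagnosis using the parity space method," *IFAC-PapersOnLine*, vol. 54, no. 7, 2021.

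[10] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed., Springer, 1985.

[11] J. W. van der Woude, "On the structure at infinity of a structured system," *Linear Algebra and its Applications*, vol. 148, 1991.

[12] C. Commault, J.-M. Dion, and A. Perez, "Disturbance rejection for structured systems," *IEEE Trans. Automatic Control*, vol. 36, 1991.

[13] M. Raimondo, "Minimax estimation of sharp change points," *Annals of Statistics*, vol. 26, 1998.

[14] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Information Theory*, vol. 44, 1998.

[15] L. Dümbgen and V. G. Spokoiny, "Multiscale testing of qualitative hypotheses," *Annals of Statistics*, vol. 29, 2001.

[16] K. Talaska, "Determinants of weighted path matrices," arXiv:1202.3128, 2012.

[17] B. B. Mandelbrot and J. W. Van Ness, "Fractional Brownian motions, fractional noises and applications," *SIAM Review*, vol. 10, 1968.

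[18] S. G. Samko, A. A. Kilbas, and O. I. Marichev, *Fractional Integrals and Derivatives: Theory and Applications*, Gordon and Breach, 1993.
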